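\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Jopt}{J^{\mathrm{opt}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\bullet$}

\title{The Price of Causality in Optimal Transport Tracking\\ of Nondegenerate Densities}
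\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a swarm loses by not knowing the future motion of the density that it tracks. The cost is the distance traveled, in the $1$-Wasserstein metric, plus an $L^2$ or Kullback--Leibler tracking penalty, summed over $T$ steps. The swarm is a density with no speed limit on a convex body of any fixed dimension. The targets and the initial density are bounded above and away from zero. We design a multiscale, event-triggered controller that uses only past and present snapshots of the target. Up to an additive constant, its cost is within a factor $O(\sqrt{\log T/\log\log T})$ of the clairvoyant optimum, uniformly in the penalty weight. We prove that no causal controller achieves a better order, even for smooth targets. When the horizon consists of $n$ windows of exact forecasts, the optimal factor, in the worst case over the penalty weight, has order $\sqrt{\log n/\log\log n}$.
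\end{abstract}

\section{Introduction}

A swarm that follows a moving density has to decide which changes of the target are worth a trip. Reacting to every change wastes distance, since the target may come back, while waiting accumulates tracking error. A planner that knows the whole target trajectory resolves this tradeoff by convex optimization. We ask how close a controller can come to that planner when the target is revealed one snapshot at a time.

Several density-tracking controllers are based on Optimal Transport (OT). They include Model Predictive Control (MPC) with a $2$-Wasserstein cost~\cite{EJB} and feedforward schemes that use the motion of the reference~\cite{LM}. Our starting point is the work of Pascual, Huang and Mart\'inez~\cite{PHM}. Their planner minimizes the distance traveled plus an $L^2$ or Kullback--Leibler (KL) penalty, an objective that also appears in generative modeling~\cite{GBP}, and it has no access to the target velocity. They prove input-to-state stability for the resulting flow, and they list better tracking of moving targets and other regularizations as future work. A stability estimate does not tell whether the closed loop is efficient for the objective being optimized, or how much a forecast of the target would save.

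Comparisons with a clairvoyant optimum are the subject of competitive analysis. General convex costs in dimension $n$ admit the ratio $O(n)$~\cite{Sel}. The dimension-free bounds of~\cite{AGG} need the penalty to be well conditioned in the norm that measures movement, which fails for $L^2$ and $W_1$. For allocating mass among $n$ sites,~\cite{BC} obtains $O(\log n)$ on star metrics and $O(n\log n)$ in general. The closest problem is bipartite matching with delays, which corresponds to an $L^1$ penalty on a finite metric space. It has logarithmic upper bounds~\cite{ACK,Ash,Kuo} and the lower bound $\Omega(\sqrt{\log n/\log\log n})$~\cite{Ash}. For matching on the line without delays, the lower bound $\Omega(\sqrt{\log n})$ of~\cite{PS} was recently attained~\cite{Line}. We know of no earlier polylogarithmic ratio for the objective of~\cite{PHM}.

Here we find the optimal ratio for that objective, accumulated over $T$ steps, up to a constant factor and in every fixed dimension. For densities bounded above and away from zero, and with no speed limit, it is $\sqrt{\log T/\log\log T}$. One controller attains it for a class of penalties that contains $L^2$ and KL, while keeping the swarm density within fixed bounds. For a fixed penalty weight, even exact forecasts over $T^{1/3}$ steps do not improve the order. The controller splits the tracking error into $L$ spatial scales and corrects each one at its own pace. If the scales act independently, their Kantorovich potentials add up and the analysis loses a factor $L$. The main new step is to let fine scales slightly displace the data seen by coarse scales. The gradients of the potentials then combine as a product of small near-rotations, and the loss falls to $\sqrt L$.

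Some ingredients are borrowed. Wavelet decompositions of $W_1$ appear in~\cite{SJ}, hierarchies of timers in~\cite{EKW,ACK}, and derandomization by averaging in~\cite{BGK}. The rotation estimate is a matrix form of the bounded products $\prod_j(1+\mathrm{i}\delta x_j)$ of Salem and Zygmund~\cite{SZ}, and its first-order cancellation is similar to that in Nash's embedding construction~\cite{Nash}. The lower bound adapts the random fine-to-coarse instances of~\cite{ACK,Ash} to smooth densities.

\section{Notation}

Throughout, $\Omega\subset\real^d$, $d\ge1$, is compact and convex with nonempty interior, and $|\Omega|$ is its volume. The set of probability densities on $\Omega$ is $\mathcal P(\Omega)$, and $\torus=\real^d/\mathbb Z^d$ is the flat torus. We write $\ip{u}{\theta}=\int u\theta\diff x$, $\|\cdot\|_p$ for the $L^p$ norm, $u_\pm$ for positive and negative parts, and $S_\#u$ for the pushforward of $u\diff x$ by a map $S$.

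The positive constants $c,C$ may change from line to line. They depend only on $\Omega$ and on the numbers $m_1,m_2,c_\cF,C_\cF$ of Section~\ref{sec:problem}. They never depend on the parameters $\epsilon,T,w,b,L$ introduced below.

\section{Preliminaries}

We collect the facts on transport and multiresolution analysis that are needed later.

\begin{definition}[Transport Norm]
For an integrable function $u$ with zero mean on $\Omega$ or $\torus$, let
\[
\|u\|_W:=\max\{\ip{u}{\theta}\mid \theta\text{ is $1$-Lipschitz}\}.
\]
For sequences $y=(y_t)_{t=0}^T$ and $g=(g_t)_{t=0}^T$ of functions with integral one, and $\epsilon>0$, let
\[
\cM(y):=\sum_{t=1}^T\|y_t-y_{t-1}\|_W,\qquad
\cE_\epsilon(y,g):=\frac1\epsilon\sum_{t=1}^T\|y_t-g_t\|_2^2 .\tag*{$\bullet$}
\]
\end{definition}

By Kantorovich duality~\cite{San}, $\|u\|_W$ is the minimum of $\int|x-x'|\diff\gamma$ over the couplings $\gamma$ of $u_+$ and $u_-$, and $W_1(\rho,\rho')=\|\rho-\rho'\|_W$.

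Daubechies~\cite[Chapters 6--7]{Dau} constructs a compactly supported $\varphi\in C^2(\real)$ that is a finite linear combination of the functions $\varphi(2\cdot-k)$, and whose integer translates are orthonormal and sum to one. For $\lambda\in\{1,\frac12,\frac14,\dots\}$ and $q\in\lambda\mathbb Z^d/\mathbb Z^d$, let $\varphi_{\lambda,q}$ be the periodization of $\varphi^{\otimes d}((\cdot-q)/\lambda)$. Then $\sum_q\varphi_{\lambda,q}=1$, and the functions $\lambda^{-d/2}\varphi_{\lambda,q}$ form an orthonormal basis of a space $V_\lambda\subset L^2(\torus)$. These spaces grow as $\lambda$ decreases, and $V_1$ consists of the constants. Let $P_\lambda$ be the orthogonal projection onto $V_\lambda$. By duality, it also acts on divergences of integrable vector fields.

\begin{lemma}[Multiresolution Bounds]\label{le:mra}
If $\theta$ is $1$-Lipschitz on $\torus$, then
\begin{equation}\label{eq:mra}
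|\theta-P_\lambda\theta|\le C\lambda,\qquad |\nabla P_\lambda\theta|\le C,\qquad |\nabla^2P_\lambda\theta|\le C/\lambda .
\end{equation}
If $u\in V_\lambda$ has zero mean, then
\begin{equation}\label{eq:inverse}
\|u\|_W\ge c\,\lambda^{1+d/2}\|u\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
The kernel of $P_\lambda$ vanishes at distances larger than $C\lambda$, and its derivatives of order $k\le2$ are bounded by $C\lambda^{-d-k}$. As $P_\lambda$ preserves constants, we may subtract $\theta(x)$ before evaluating at $x$. This gives~\eqref{eq:mra}. For $u=P_\lambda u$, the Cauchy--Schwarz inequality gives $\|\nabla u\|_\infty\le C\lambda^{-1-d/2}\|u\|_2$. Then~\eqref{eq:inverse} follows from $\|u\|_2^2\le\|u\|_W\|\nabla u\|_\infty$.
\end{proof}

The next lemma allows us to plan on the torus.

\begin{lemma}[Folding]\label{le:fold}
There are maps $\iota:\Omega\to\torus$ and $\pi:\torus\to\Omega$, with $\pi\circ\iota=\operatorname{Id}$, such that $\iota_\#$ and $\pi_\#$ are bounded for each of the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_W$.
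\end{lemma}
\begin{proof}
Radial rescaling about interior points gives a bi-Lipschitz map $\iota$ from $\Omega$ onto $[0,\frac12]^d\subset\torus$. Let $\pi$ be the fold $x\mapsto(\operatorname{dist}(x^i,\mathbb Z))_{i=1}^d$ followed by $\iota^{-1}$. Pushforwards do not increase $\|\cdot\|_1$. Both maps are Lipschitz, which gives the bound for $\|\cdot\|_W$. Both push the Lebesgue measure to a bounded density, which gives the bound for $\|\cdot\|_2$ by duality.
\end{proof}

\section{Problem formulation}\label{sec:problem}

Fix $0<m_1<|\Omega|^{-1}<m_2$, and define
\[
\cA:=\{\rho\in\mathcal P(\Omega)\mid m_1\le\rho\le m_2\},\qquad
\cB:=\{\rho\in\mathcal P(\Omega)\mid m_1/2\le\rho\le 2m_2\}.
\]
The swarm starts at $\rho_0\in\cA$ and tracks an arbitrary sequence $\rho_1^*,\dots,\rho_T^*\in\cA$. No regularity in space or time is assumed. We set $\rho^*_0:=\rho_0$. A trajectory $\rho_1,\dots,\rho_T\in\mathcal P(\Omega)$ has cost
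\begin{equation}\label{eq:cost}
J(\rho):=\sum_{t=1}^T\Big(W_1(\rho_{t-1},\rho_t)+\frac1\epsilon\cF(\rho_t;\rho_t^*)\Big).
\end{equation}
Each summand is the objective of the planner in~\cite{PHM}. With $H(u):=\int_\Omega\min\{u^2,|u|\}\diff x$, we assume that there are $c_\cF,C_\cF>0$ such that, for all $\rho^*\in\cA$:

\smallskip
\noindent\textbf{(A1)} $\cF(\rho;\rho^*)\ge c_\cF\,H(\rho-\rho^*)$ for all $\rho\in\mathcal P(\Omega)$;

\noindent\textbf{(A2)} $\cF(\rho;\rho^*)\le C_\cF\,\|\rho-\rho^*\|_2^2$ for all $\rho\in\cB$.
\smallskip

\noindent Lemma~\ref{le:penalties} verifies both conditions for the $L^2$ and KL penalties. Let $\Jopt$ be the infimum of~\eqref{eq:cost} over all trajectories starting at $\rho_0$, chosen with full knowledge of the targets.

\begin{definition}[Price of Causality]
A policy has \emph{window} $w\in\{1,2,\dots\}$ if $\rho_t$ depends on the targets only through $\rho_s^*$, $s\le t+w-1$. It is \emph{causal} if $w=1$. We denote by $R(T,w,\epsilon)$ the infimum of the numbers $R\ge1$ for which some policy with window $w$ satisfies
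\[
J(\rho)\le R\,\Jopt+1\qquad\text{for all }\rho_0,\rho_1^*,\dots,\rho_T^*\in\cA .\tag*{$\bullet$}
\]
\end{definition}

Our goal is the following characterization, in which $\Lambda(n):=\sqrt{\log n/\log\log n}$ for $n\ge16$.

\begin{theorem}\label{th:main}
Assume \textbf{(A1)} and \textbf{(A2)}.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$, all $T$ large enough in terms of $\epsilon$, and all $1\le w\le T^{1/3}$,
\[
c\,\Lambda(T)\le R(T,w,\epsilon)\le C\,\Lambda(T).
\]
The upper bound holds for all $T\ge16$ and is attained by a deterministic causal policy.
\item[(ii)] For all integers $w\ge1$ and $n\ge16$,
\[
c\,\Lambda(n)\le\sup_{\epsilon>0}R(nw,w,\epsilon)\le C\,\Lambda(n).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:design} constructs the controller, Section~\ref{sec:upper} bounds its cost, and Section~\ref{sec:lower} proves the lower bounds.

\begin{remark}[One-step planning]
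Minimizing each summand of~\eqref{eq:cost} in turn can lose a factor of order $T$. Take $\cF=\frac12\|\rho-\rho^*\|_2^2$, a uniform $\rho_0$, and the static target $\rho^*=\rho_0-\epsilon\theta$, where $\theta\ne0$ is small, $1$-Lipschitz and has zero mean. As $W_1(\rho_0,\rho)\ge\ip{\rho_0-\rho}{\theta}$, expanding the square shows that $\rho_0$ is the unique one-step minimizer. The cost of never moving is linear in $T$, whereas $\Jopt\le W_1(\rho_0,\rho^*)$. This example concerns the iterated planner. It does not concern the closed loop of~\cite{PHM}, which follows the gradient of the dual potential.\fin
\end{remark}

\section{Multiscale Control from Target Snapshots}\label{sec:design}

The controller has two parts. A planner computes a reference that has integral one but may change sign. A filter then turns the reference into a density in $\cB$.

\subsection{Event-triggered planner}

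The planner receives functions $g_0,g_1,\ldots\in L^2(\torus)$ with integral one, and we call $f_s:=g_{s-1}-g_s$ the $s$-th \emph{increment}. Its parameters are $\epsilon$, an integer $L\ge1$, and a power of two $b\ge2$. Set
\[
\delta:=L^{-1/2},\qquad \lambda_j:=b^{\,j-L},\qquad \sigma_j:=\lambda_j^{1+d/2},\qquad 0\le j\le L .
\]
From now on $P_j$ abbreviates $P_{\lambda_j}$, so that $P_L$ takes the mean. The operators $\Delta_j:=P_{j-1}-P_j$, $1\le j\le L$, are orthogonal projections with mutually orthogonal ranges.

A \emph{node} of level $j=j(Q)\in\{1,\dots,L\}$ is a pair $Q=(j,q)$ with $q\in\lambda_j\mathbb Z^d/\mathbb Z^d$. Its share of a function $u$ is
\[
\Pi_Qu:=\Delta_j\big(\varphi_{\lambda_j,q}\,\Delta_ju\big),\qquad\text{so that}\quad\sum_{j(Q)=j}\Pi_Q=\Delta_j .
\]
The operator $\Pi_Q$ is self-adjoint. Its range consists of functions supported in the open ball $U_Q$ of center $q$ and radius $C_0\lambda_j$, where $C_0$ depends only on $d$. Each point lies in at most $C$ balls of each level. If $\theta$ is $1$-Lipschitz, then $\varphi_{\lambda_j,q}\Delta_j\theta$ is $C$-Lipschitz by~\eqref{eq:mra}. A second use of~\eqref{eq:mra} gives
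\begin{equation}\label{eq:node}
|\Pi_Q\theta|\le C\lambda_j,\qquad|\nabla\Pi_Q\theta|\le C,\qquad|\nabla^2\Pi_Q\theta|\le C/\lambda_{j-1}.
\end{equation}
By duality, $\|\Pi_Qu\|_W\le C\|u\|_W$.

Write $Q'\prec Q$ if $j(Q')<j(Q)$ and $U_{Q'}\cap U_Q\ne\emptyset$. The \emph{cascade} $\cC(Q)$ consists of $Q$ and of all nodes reached from $Q$ by descending chains for $\prec$. Their centers lie within $4C_0\lambda_{j(Q)}$ of the center of $Q$. Therefore:
\begin{equation}\label{eq:count}
\begin{gathered}
\cC(Q)\text{ contains at most }Cb^{nd}\text{ nodes of level }j(Q)-n;\\
\text{each node belongs to }\cC(Q)\text{ for at most }C\text{ nodes }Q\text{ of each level.}
\end{gathered}
\end{equation}

For each increment received so far, a node $Q$ stores a potential $\phi_{Q,s}$, initially zero. It also stores a set $I_Q$ of \emph{pending} indices, initially empty. Let $\phi_{j,s}:=\sum_{j(Q)=j}\phi_{Q,s}$. The current potentials determine vector fields $a_{j,s}$ and scalar fields $\zeta_{j,s}$ on $\torus$ through the pointwise recursion
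\begin{equation}\label{eq:rec}
a_j=a_{j-1}-\delta\,\zeta_{j-1}\nabla\phi_j,\qquad
\zeta_j=\zeta_{j-1}+\delta\,(\phi_j+a_{j-1}\cdot\nabla\phi_j),\qquad (a_0,\zeta_0)=0,
\end{equation}
where the index $s$ is omitted. The \emph{backlog} of a node of level $j$ is
\begin{equation}\label{eq:backlog}
e_Q:=\Pi_Q\sum_{s\in I_Q}\big(f_s-\nabla\cdot(f_s\,a_{j-1,s})\big).
\end{equation}
To first order, the summand is $f_s$ displaced by $a_{j-1,s}$. This is the only way in which finer levels alter the data of level $j$.

The planner runs in an auxiliary continuous time $\tau$, in which step $t$ occupies the \emph{period} $[t-1,t)$. It follows three rules.
\begin{enumerate}
\item \emph{Arrival.} At time $t-1$, the index $t$ is added to every $I_Q$.
\item \emph{Clocks.} Each node $Q$ rings at random with the current rate
\[
\omega_Q:=\frac{\|e_Q\|_2}{\epsilon\,\sigma_{j(Q)-1}} .
\]
When it rings, the nodes of $\cC(Q)$ fire instantly, one after another, in order of increasing level.
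\item \emph{Firing.} A firing node $Q$ selects a $1$-Lipschitz $\theta$ with $\ip{e_Q}{\theta}=\|e_Q\|_W$. It sets $\phi_{Q,s}:=\Pi_Q\theta$ for all $s\in I_Q$, and then empties $I_Q$.
\end{enumerate}
Ties and selections are resolved by a fixed rule. A node that has fired has zero backlog for the rest of the period, so it rings at most once per period. For a given input, the planner is thus a finite-state Markov chain on each period.

Let $X(\tau):=g_t+\sum_Qe_Q(\tau)$ during period $t$, and $X(\tau):=g_0$ for $\tau<0$. The output of the planner is
\begin{equation}\label{eq:output}
\nu_t:=\E\int_{t-1}^tX(\tau)\diff\tau .
\end{equation}
It is a deterministic function of $g_0,\dots,g_t$, and $\nu_0=g_0$. The next lemma describes the jumps of $X$.

\begin{lemma}\label{le:fire}
Suppose that a node $Q$ of level $j$ fires with pending set $I$, backlog $e_Q$ and potential $\phi=\Pi_Q\theta$. Define the correction
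\[
r:=P_j\nabla\cdot p,\qquad p:=\delta\sum_{s\in I}f_s\,\zeta_{j-1,s}\nabla\phi .
\]
Then the backlog of each node $Q'$ of level larger than $j$ changes by $\Pi_{Q'}r$, and $X$ changes by $r-e_Q$. Moreover, for $s\in I$, the values of $a_{j-1,s}$ and $\zeta_{j-1,s}$ on $U_Q$ never change again.
\end{lemma}
\begin{proof}
If $Q'\prec Q''$, every firing of $Q''$ is preceded by a firing of $Q'$ in the same cascade. Hence, when $Q$ fires, nothing is pending at any $Q'\prec Q$. Each $\phi_{Q',s}$ is assigned only once and~\eqref{eq:rec} is pointwise, so the last claim follows.

For the same reason, every $s\in I$ is still pending at every $Q'\succ Q$. Thus $\phi_{k,s}=0$ on $U_Q$ for $k>j$. By~\eqref{eq:rec}, the firing changes $a_{k,s}$ by $-\delta\zeta_{j-1,s}\nabla\phi$ for every $k\ge j$, and it leaves $a_{k,s}$ unchanged for $k<j$.

Among the nodes of level at most $j$, only $Q$ changes its backlog, which drops to zero. For $Q'\succ Q$, the backlog~\eqref{eq:backlog} changes by $\Pi_{Q'}\nabla\cdot p$. This formula also holds for the other nodes of level larger than $j$, since their balls miss $U_Q$ and both quantities vanish. As $\Delta_kP_j=\Delta_k$ for $k>j$, we have $\Pi_{Q'}\nabla\cdot p=\Pi_{Q'}r$. These changes add up to $(P_j-P_L)\nabla\cdot p=r$.
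\end{proof}

\subsection{Density constraints and implementation}

Let $\nu_0\in\cB$, and let $\nu_1,\nu_2,\ldots\in L^1(\Omega)$ have integral one. The \emph{filter} sets $\rho_0:=\nu_0$ and selects
\begin{equation}\label{eq:filter}
\rho_t\in\operatorname*{argmin}_{\rho\in\cB}\ \|\rho-\nu_t\|_W
\quad\text{subject to}\quad
\|\rho-\rho_{t-1}\|_W+\|\rho-\nu_t\|_W\le\|\rho_{t-1}-\nu_t\|_W .
\end{equation}
In words, the swarm approaches the reference as much as $\cB$ allows, without any detour. A minimizer exists because $\cB$ is compact for $W_1$ and $\rho_{t-1}$ is feasible.

\begin{lemma}\label{le:filter}
The filter satisfies $\cM(\rho)\le\cM(\nu)$, and $\|\rho_t-\rho^*\|_2^2\le C\,H(\nu_t-\rho^*)$ for all $t\ge1$ and $\rho^*\in\cA$.
\end{lemma}
\begin{proof}
The constraint and the triangle inequality give
\[
\|\rho_t-\rho_{t-1}\|_W\le\|\nu_t-\nu_{t-1}\|_W+\|\rho_{t-1}-\nu_{t-1}\|_W-\|\rho_t-\nu_t\|_W .
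\]
Summing over $t$ proves the first claim.

Drop the index $t$, and let $\gamma$ be an optimal coupling of $(\rho-\nu)_+$ and $(\rho-\nu)_-$. Its marginals are mutually singular, so it does not charge the diagonal. We claim that $\gamma$-almost every pair $(x,x')$ satisfies $\rho(x)=m_1/2$ or $\rho(x')=2m_2$.

If not, then for some $k\ge1$ the restriction $\gamma'$ of $\gamma$ to the pairs with
\[
\rho(x)\ge \tfrac{m_1}2+\tfrac1k,\qquad\rho(x')\le2m_2-\tfrac1k,\qquad|\rho-\nu|(x)\le k,\qquad|\rho-\nu|(x')\le k
\]
is nonzero. Its marginals $\gamma_1',\gamma_2'$ have densities at most $k$, so $\rho':=\rho-k^{-2}\gamma_1'+k^{-2}\gamma_2'$ lies in $\cB$. Let $\ell:=k^{-2}\int|x-x'|\diff\gamma'>0$. The plans $k^{-2}\gamma'$ and $\gamma-k^{-2}\gamma'$ show that $\|\rho'-\rho\|_W\le\ell$ and $\|\rho'-\nu\|_W\le\|\rho-\nu\|_W-\ell$. Thus $\rho'$ is feasible in~\eqref{eq:filter} and strictly better than $\rho$, a contradiction.

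Let $\bar\nu$ be the pointwise truncation of $\nu$ to $[m_1/2,2m_2]$. By the claim, the mass of $\gamma$ is at most $\|\nu-\bar\nu\|_1$. Where $\nu\ne\bar\nu$, we have $|\nu-\rho^*|\ge\max\{m_1/2,|\nu-\bar\nu|\}$. Hence
\[
\|\rho-\nu\|_1\le2\|\nu-\bar\nu\|_1\le C\,H(\nu-\rho^*).
\]
Finally, $|\rho-\bar\nu|\le\min\{|\rho-\nu|,2m_2\}$ and $|\bar\nu-\rho^*|\le\min\{|\nu-\rho^*|,2m_2\}$. Both $\|\rho-\bar\nu\|_2^2$ and $\|\bar\nu-\rho^*\|_2^2$ are therefore at most $C\,H(\nu-\rho^*)$.
\end{proof}

The \emph{controller} runs the planner on $g_t=\iota_\#\rho_t^*$ and applies the filter to $\pi_\#\nu_t$. It is deterministic and causal, and it does not depend on $\cF$.

\begin{remark}[Implementation]
A firing of level $j$ uses data within distance $C\lambda_j$ of the node, and changes $X$ only there. The filter is a global convex program, but it returns the reference itself whenever the reference lies in $\cB$. Agents drawn independently from $\rho_0$ can realize the trajectory by sampling from optimal couplings of $\rho_{t-1}$ and $\rho_t$. Each agent then has law $\rho_t$ at step $t$ and expected path length $\cM(\rho)$.\fin
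\end{remark}

\section{Bounded Loss to the Clairvoyant Optimum}\label{sec:upper}

We write the movement of the planner as a pairing of the increments with test functions, and then estimate these functions in space and in time. The first lemma explains the choice of the recursion~\eqref{eq:rec}.

\begin{lemma}[Near-rotations]\label{le:rot}
Let $\phi_j\in C^2(\torus)$ and $\eta_j\in C^1(\torus)$, $1\le j\le L$, satisfy
\begin{equation}\label{eq:data}
|\phi_j|\le K\lambda_j,\qquad|\nabla\phi_j|+|\eta_j|\le K,\qquad|\nabla^2\phi_j|+|\nabla\eta_j|\le K/\lambda_{j-1}.
\end{equation}
Define $(a_j,\zeta_j)$ by~\eqref{eq:rec}, and let
\begin{equation}\label{eq:psi}
\Psi:=\sum_{j=1}^L\big(\phi_j+a_{j-1}\cdot\nabla\phi_j+\delta\,\zeta_{j-1}\eta_j\big).
\end{equation}
Then, with $C$ depending only on $K$ and $d$:
\begin{enumerate}
\item[(i)] $|\nabla\Psi|\le C\sqrt L$.
\item[(ii)] $\Psi=\sum_j\phi_j\mu_j$, where $\mu_j(x)$ is a fixed function of the values $(\nabla\phi_k(x),\eta_k(x))_{k>j}$. On values allowed by~\eqref{eq:data}, this function is bounded by $C$ and is $C\delta$-Lipschitz in each argument.
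\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_j:=(a_j,\zeta_j)\in\real^{d+1}$, let $\mathbf n$ be the last coordinate vector, and define
\[
A_j:=\begin{pmatrix}0&-\nabla\phi_j\\ \nabla\phi_j^\top&0\end{pmatrix},\qquad G_j:=\operatorname{Id}+\delta A_j .
\]
The recursion reads $z_j=G_jz_{j-1}+\delta\phi_j\mathbf n$. Since $A_j$ is skew-symmetric,
\[
|G_jz|^2=|z|^2+\delta^2|A_jz|^2\le(1+K^2/L)|z|^2 .
\]
Every product of at most $L$ such matrices has norm at most $e^{K^2/2}$. As the $\lambda_j$ grow geometrically,
\begin{equation}\label{eq:z}
z_k=\delta\sum_{j\le k}\phi_j\,G_k\cdots G_{j+1}\mathbf n,\qquad|z_k|\le C\delta\lambda_k .
\end{equation}

Fix a unit vector $v\in\real^d$ and set $Y_j:=(v,0)+\partial_vz_j$. Note that $G_j(v,0)=(v,0)+\delta(\partial_v\phi_j)\mathbf n$. Differentiating the recursion therefore gives
\[
Y_j=G_jY_{j-1}+\delta(\partial_vA_j)z_{j-1}.
\]
The term $\delta\,\partial_v\phi_j$ has been absorbed into the near-rotation. By~\eqref{eq:data} and~\eqref{eq:z}, the remaining term has size at most $C\delta^2$. Hence $|Y_j|\le C(1+L\delta^2)$, and $|\nabla z_j|\le C$ for all $j$.

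By~\eqref{eq:rec}, $\Psi=\delta^{-1}\zeta_L+\delta\sum_k\zeta_{k-1}\eta_k$. Each product $\zeta_{k-1}\eta_k$ is $C$-Lipschitz, so $|\nabla\Psi|\le C\delta^{-1}+C\delta L$. This proves (i).

Substituting~\eqref{eq:z} in the last expression for $\Psi$ gives the representation in (ii), with
\[
\mu_j=\mathbf n^\top G_L\cdots G_{j+1}\mathbf n+\delta^2\sum_{k>j}\eta_k\,\mathbf n^\top G_{k-1}\cdots G_{j+1}\mathbf n .
\]
Each matrix product is bounded by $C$ and is $C\delta$-Lipschitz in each $\nabla\phi_k$. Since $\delta^2L=1$, the bounds in (ii) follow.
\end{proof}

Assign to each firing the \emph{charge} $\|e_Q\|_W+\|r\|_W$, with $r$ as in Lemma~\ref{le:fire}. Let $\Gamma$ be the total charge during the first $T$ periods.

\begin{lemma}[Dual Certificate]\label{le:cert}
For every realization of the clocks there are functions $\Psi_1,\dots,\Psi_T$, and $\Psi_{T+1}=0$, such that
\begin{equation}\label{eq:cert}
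\Gamma=\sum_{s=1}^T\ip{f_s}{\Psi_s},\qquad|\nabla\Psi_s|\le C\sqrt L,
\end{equation}
and, for all $u\in L^2(\torus)$ and $s\le T$,
\begin{equation}\label{eq:time}
|\ip{u}{\Psi_s-\Psi_{s+1}}|\le C\sum_{Q\text{ rings in period }s}\sigma_{j(Q)}\,\beta_Q(u).
\end{equation}
The numbers $\beta_Q(u)\ge0$ do not depend on the realization, and $\sum_Q\beta_Q(u)^2\le C\|u\|_2^2$.
\end{lemma}
\begin{proof}
Consider a firing, in the notation of Lemma~\ref{le:fire}. Choose a $1$-Lipschitz $\theta'$ with $\ip{r}{\theta'}=\|r\|_W$, and let $\eta:=-\nabla\phi\cdot\nabla P_j\theta'$. This function is supported in $U_Q$. By~\eqref{eq:mra} and~\eqref{eq:node}, $|\eta|\le C$ and $|\nabla\eta|\le C/\lambda_{j-1}$. As $\Pi_Q$ and $P_j$ are self-adjoint,
\begin{equation}\label{eq:charge}
\|e_Q\|_W+\|r\|_W=\sum_{s\in I}\ip{f_s}{\phi+a_{j-1,s}\cdot\nabla\phi+\delta\,\zeta_{j-1,s}\,\eta}.
\end{equation}
Record $\eta_{Q,s}:=\eta$ for $s\in I$. If $s$ is still pending at $Q$ at the end of period $T$, or if $s=T+1$, let $\phi_{Q,s}=\eta_{Q,s}=0$.

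From here on, all potentials take their values at the end of period $T$. By the last claim of Lemma~\ref{le:fire}, this does not alter~\eqref{eq:charge}. By bounded overlap, $\phi_{j,s}$ and $\eta_{j,s}:=\sum_{j(Q)=j}\eta_{Q,s}$ satisfy~\eqref{eq:data} with $K$ depending only on $d$. Let $\Psi_s$ be the corresponding function~\eqref{eq:psi}. Summing~\eqref{eq:charge} over all firings and applying Lemma~\ref{le:rot}(i) gives~\eqref{eq:cert}.

Next, let $F_s$ be the set of nodes that fire in period $s$. A node outside $F_s$ has the same data $(\phi,\eta)$ for the indices $s$ and $s+1$. By Lemma~\ref{le:rot}(ii),
\[
\Psi_s-\Psi_{s+1}=\sum_{Q\in F_s}(\phi_{Q,s}-\phi_{Q,s+1})\,\mu_{j(Q),s}+\sum_j\phi_{j,s+1}(\mu_{j,s}-\mu_{j,s+1}),
\]
and
\[
|\mu_{j,s}-\mu_{j,s+1}|\le C\delta\sum_{Q\in F_s,\ j(Q)>j}\mathbf 1_{U_Q},\qquad
|\nabla\mu_{j,s}|\le C\delta\sum_{k>j}\frac1{\lambda_{k-1}}\le\frac{C\delta}{\lambda_j}.
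\]
By the first bound, the sum over $j$ has absolute value at most $C\delta\sum_{Q\in F_s}\lambda_{j(Q)}\mathbf 1_{U_Q}$. By the second, replacing $\mu_{j(Q),s}$ with its value at the center of $Q$ produces an error with the same bound.

After this replacement, the term of a node $Q$ of level $j$ lies in the range of $\Delta_j$. It is supported in $U_Q$ and bounded by $C\lambda_j$. Since $\lambda_j|U_Q|^{1/2}\le C\sigma_j$, we obtain
\[
|\ip{u}{\Psi_s-\Psi_{s+1}}|\le C\sum_{Q\in F_s}\sigma_{j(Q)}\kappa_Q,\qquad
\kappa_Q:=\|\Delta_{j(Q)}u\|_{L^2(U_Q)}+\delta\|u\|_{L^2(U_Q)} .
\]
Bounded overlap, orthogonality of the $\Delta_j$ and $\delta^2L=1$ give $\sum_Q\kappa_Q^2\le C\|u\|_2^2$.

Every node of $F_s$ belongs to the cascade of a node that rings in period $s$. Thus~\eqref{eq:time} holds with
\[
\beta_Q(u):=\sum_{n\ge0}\beta_{Q,n},\qquad
\beta_{Q,n}:=b^{-n(1+d/2)}\sum_{Q'\in\cC(Q),\ j(Q')=j(Q)-n}\kappa_{Q'} .
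\]
The Cauchy--Schwarz inequality and~\eqref{eq:count} give $\sum_Q\beta_{Q,n}^2\le Cb^{-2n}\|u\|_2^2$. We conclude by summing over $n$ with the triangle inequality in $\ell^2$.
\end{proof}

We can now compare the planner with an arbitrary trajectory.

\begin{proposition}\label{prop:planner}
Let $y_0=g_0$, and let $y_1,\dots,y_T\in L^2(\torus)$ have integral one. The output~\eqref{eq:output} satisfies
\begin{equation}\label{eq:planner}
\cM(\nu)+\cE_\epsilon(\nu,g)\le C\sqrt L\,\cM(y)+Cb^{d+2}\,\cE_\epsilon(y,g)+Cb^{-L}\sum_{t=1}^T\|f_t\|_1 .
\end{equation}
The same holds for sequences on $\Omega$, if the input is mapped by $\iota_\#$ and the output by $\pi_\#$.
\end{proposition}
\begin{proof}
Define
\[
Z:=\frac1\epsilon\,\E\int_0^T\sum_Q\|e_Q\|_2^2\diff\tau .
\]
We use twice the compensation formula for a finite Markov chain. It states that the expected sum, over the rings of $Q$, of a function $\Phi$ of the state just before the ring equals $\E\int\omega_Q\Phi\diff\tau$.

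\emph{The charges control the error.} Suppose that $Q$, of level $j$, rings with backlog $e_Q$. It is the last node of its cascade to fire. By Lemma~\ref{le:fire}, its backlog at that moment is $e_Q+\sum\Pi_Qr$, where the sum runs over the earlier firings of the cascade. Since $\|\Pi_Qr\|_W\le C\|r\|_W$, the total charge of the cascade is at least $c\|e_Q\|_W$. As $e_Q\in V_{\lambda_{j-1}}$, this is at least $c\,\sigma_{j-1}\|e_Q\|_2$ by~\eqref{eq:inverse}. The compensation formula and the definition of $\omega_Q$ give
\begin{equation}\label{eq:Z}
Z\le C\,\E\Gamma .
\end{equation}

\emph{The trajectory $y$ controls the charges.} Let $u_s:=y_s-g_s$, which is deterministic. Then $u_0=0$ and $f_s=(y_{s-1}-y_s)+(u_s-u_{s-1})$. Summation by parts in~\eqref{eq:cert} yields
\[
\Gamma=\sum_{s=1}^T\ip{y_{s-1}-y_s}{\Psi_s}+\sum_{s=1}^T\ip{u_s}{\Psi_s-\Psi_{s+1}}.
\]
The first sum is at most $C\sqrt L\,\cM(y)$. By~\eqref{eq:time}, the compensation formula and the Cauchy--Schwarz inequality, the expectation of the second is at most
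\[
\frac{Cb^{1+d/2}}{\epsilon}\sum_{s=1}^T\E\int_{s-1}^s\sum_Q\|e_Q\|_2\,\beta_Q(u_s)\diff\tau
\le Cb^{1+d/2}\sqrt{Z\,\cE_\epsilon(y,g)} .
\]
The quantity $\E\Gamma$ is finite. Using~\eqref{eq:Z} and Young's inequality, we arrive at
\begin{equation}\label{eq:Gamma}
Z+\E\Gamma\le C\sqrt L\,\cM(y)+Cb^{d+2}\,\cE_\epsilon(y,g).
\end{equation}

\emph{Return to discrete time.} Backlogs of different levels are orthogonal, and those of one level have bounded overlap. Hence $\|\sum_Qe_Q\|_2^2\le C\sum_Q\|e_Q\|_2^2$, and Jensen's inequality gives $\cE_\epsilon(\nu,g)\le CZ$.

When $f_t$ arrives, all the fields $a_{j,t}$ vanish. So $X$ jumps by $-f_t+\sum_Q\Pi_Qf_t=P_0f_t-f_t$, whose transport norm is at most $Cb^{-L}\|f_t\|_1$ by~\eqref{eq:mra}. By Lemma~\ref{le:fire}, the other jumps of $X$ have total norm at most $\Gamma$. Therefore
\[
\cM(\nu)\le\E\int_0^1\sum_{t=1}^T\|X(t-1+\tau)-X(t-2+\tau)\|_W\diff\tau\le\E\Gamma+Cb^{-L}\sum_{t=1}^T\|f_t\|_1 .
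\]
Together with~\eqref{eq:Gamma}, this proves~\eqref{eq:planner}. The version on $\Omega$ follows from Lemma~\ref{le:fold}.
\end{proof}

\begin{theorem}\label{th:upper}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] For all $b$ and $L$, the controller of Section~\ref{sec:design} keeps $\rho_t$ in $\cB$. For every $T$, all $\rho_0,\rho^*_1,\dots,\rho^*_T\in\cA$, and every trajectory $y$ in $\mathcal P(\Omega)$ with $y_0=\rho_0$, it satisfies
\begin{equation}\label{eq:upper}
J(\rho)\le C\sqrt L\sum_{t=1}^TW_1(y_{t-1},y_t)+\frac{Cb^{d+2}}\epsilon\sum_{t=1}^T\cF(y_t;\rho_t^*)+Cb^{-L}T .
\end{equation}
\item[(ii)] For all integers $w\ge1$ and $n\ge16$, we have $R(nw,w,\epsilon)\le C\Lambda(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\hat y$ be the result of applying the filter to $y$. By Lemma~\ref{le:filter} and \textbf{(A1)},
\begin{equation}\label{eq:yhat}
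\cM(\hat y)\le\cM(y),\qquad\|\hat y_t-\rho_t^*\|_2^2\le C\,\cF(y_t;\rho_t^*).
\end{equation}
Similarly, let $\rho$ be obtained by filtering a reference $\nu$ on $\Omega$ with $\nu_0=\rho_0$. Lemma~\ref{le:filter}, \textbf{(A2)} and $H(u)\le\|u\|_2^2$ give
\begin{equation}\label{eq:Jnu}
J(\rho)\le\cM(\nu)+C\,\cE_\epsilon(\nu,\rho^*).
\end{equation}
Now (i) follows from Proposition~\ref{prop:planner} applied with $\hat y$, since $\|f_t\|_1\le2$.

For (ii), divide the horizon into $n$ blocks of $w$ steps. At the first step of a block, all its targets are known. On each block, let $z_t\in\cB$ minimize the movement inside the block plus $\epsilon^{-1}\sum_t\|z_t-\rho_t^*\|_2^2$, with a free starting point. A minimizer exists by compactness and lower semicontinuity. By~\eqref{eq:yhat}, the sum of these minima is at most
\[
B:=\cM(\hat y)+\cE_\epsilon(\hat y,\rho^*)\le CJ(y).
\]
Let $\bar z_k$ and $\bar y_k$ be the averages of $z$ and $\hat y$ over block $k$, with $\bar z_0=\bar y_0=\rho_0$. By convexity, $\cM(\bar y)\le B$ and $\cE_{\epsilon/w}(\bar y,\bar z)\le4B$.

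Run the planner for $n$ steps on the input $\bar z$ with parameter $\epsilon/w$, and call its output $\bar\nu$. For $t$ in block $k$, use the reference $\nu_t:=\bar\nu_k+z_t-\bar z_k$, and filter it. This policy has window $w$. As $\|z_t-\bar z_k\|_W$ is at most the movement of $z$ inside the block,
\[
\cM(\nu)\le\cM(\bar\nu)+3B,\qquad\cE_\epsilon(\nu,\rho^*)\le2\,\cE_{\epsilon/w}(\bar\nu,\bar z)+2B .
\]
Apply Proposition~\ref{prop:planner} with $\bar y$, use~\eqref{eq:Jnu}, and take the infimum over $y$. For a constant $C_1$, this gives
\[
J(\rho)\le C_1(\sqrt L+b^{d+2})\,\Jopt+C_1b^{-L}n .
\]
Let $b$ be the least power of two with $b\ge\max\{2,(\log n)^{1/(4d+8)}\}$. Let $L\ge1$ be the least integer with $C_1b^{-L}n\le1$. Then $L\le C\log n/\log\log n$ and $b^{d+2}\le C(\log n)^{1/4}\le C\Lambda(n)$, which proves (ii).
\end{proof}

It remains to check the assumptions for the two penalties of~\cite{PHM}.

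\begin{lemma}\label{le:penalties}
The penalties $\frac12\|\rho-\rho^*\|_2^2$ and $\operatorname{KL}(\rho\,\|\,\rho^*)$ satisfy \textbf{(A1)} and \textbf{(A2)}.
\end{lemma}
\begin{proof}
The first case is immediate. For the second, let $u:=\rho-\rho^*$. By Taylor's formula, $\rho\log(\rho/\rho^*)-\rho+\rho^*=u^2/(2\xi)$ for some $\xi$ between $\rho$ and $\rho^*$. We always have $\xi\le m_2+|u|$, and we have $\xi\ge m_1/2$ if $\rho\in\cB$. Integration gives $c_\cF=1/(2m_2+2)$ and $C_\cF=1/m_1$.
\end{proof}

\begin{remark}[Unknown horizon]
The bound~\eqref{eq:upper} holds for all $T$ at once. Given $0<h\le1/16$, choose $b$ and $L$ as in the last step of the proof, with $1/h$ in place of $n$. The resulting controller satisfies $J(\rho)\le C\Lambda(1/h)\Jopt+hT$ for every $T$. Taking $b=2$ instead gives the factor $C\sqrt{\log(1/h)}$ on the distance traveled by $y$ and a constant factor on its penalty.\fin
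\end{remark}

\section{Optimality of the Bound}\label{sec:lower}

We now reveal small random ripples of the target, from fine to coarse. Any policy pays for them one at a time, while a clairvoyant swarm moves once and benefits from their cancellation. The targets are $\epsilon$-Lipschitz, as in the $L^2$ analysis of~\cite{PHM}.

\begin{theorem}\label{th:lower}
Assume \textbf{(A1)} and \textbf{(A2)}. Let $\bar w:=\max\{\epsilon,w\}$, and suppose that $S:=\epsilon T/\bar w^2$ exceeds a large enough constant $C$. Let $\rho_0$ be uniform. Suppose that a policy with window $w$, possibly randomized, satisfies $\E J(\rho)\le R\,\Jopt+1$ for every sequence of smooth, $\epsilon$-Lipschitz targets in $\cA$. Then $R\ge c\,\Lambda(S)$.
\end{theorem}
\begin{proof}
Let $L$ be the largest integer with $L^{5L}\le S$. It is large, and $\sqrt L\ge c\Lambda(S)$. Fix a smooth $\chi\ge0$ with integral one and compact support in the interior of $\Omega$. For $1\le j\le L$, define
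\[
k_j:=L^{L+1-j},\qquad u_j:=\partial_{x^1}\big(\chi\sin(k_jx^1)\big),\qquad\theta_j:=k_j^{-1}\cos(k_jx^1).
\]
The function $\theta_j$ is $1$-Lipschitz. Since $k_j\ge L$ is large, $\ip{u_j}{\theta_j}=\int\chi\sin^2(k_jx^1)\diff x\ge1/3$. Also set
\[
\alpha:=\frac{\epsilon}{\bar w\,L^{2L+2}},\qquad n_j:=\lceil\bar w\rceil L^{2j},\qquad\text{so that}\quad\epsilon\le n_j\alpha k_j^2\le2\epsilon\quad\text{and}\quad n_j\ge2w .
\]

\emph{The targets.} A round uses independent uniform signs $\xi_1,\dots,\xi_L$ and has $L$ phases. Phase $j$ lasts $n_j$ steps, during which the target is
\[
g^j:=\rho_0+\alpha\sum_{i\le j}\xi_iu_i .
\]
The round ends with one step whose target is $\rho_0$. We have $|g^j-\rho_0|\le C\alpha k_1\le CL^{-L}$ and $|\nabla g^j|\le C\alpha k_1^2\le C\epsilon L^{-2}$. For large $L$, the targets are therefore in $\cA$ and $\epsilon$-Lipschitz.

A round has length $T_0\le5\bar wL^{2L}\le T$. We play $N:=\lfloor T/T_0\rfloor$ rounds with fresh signs, and keep the target at $\rho_0$ afterwards. Then
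\[
N\alpha\ge\frac{T\alpha}{2T_0}\ge\frac{S}{10L^{4L+2}}\ge1 .
\]

\emph{The clairvoyant cost.} In each round, move to $g^L$ at the first step and return to $\rho_0$ at the last. The expected distance is at most
\[
2\alpha\,\E\int\chi\,\Big|\sum_i\xi_i\sin(k_ix^1)\Big|\diff x\le2\alpha\sqrt L .
\]
By \textbf{(A2)}, the penalty in phase $j$ is at most $C\epsilon^{-1}n_j\alpha^2(\sum_{i>j}k_i)^2\le C\alpha L^{-2}$. Hence $\E\Jopt\le CN\alpha\sqrt L$.

\emph{The cost of the policy.} Let a phase $j$ occupy the steps $t_0+1,\dots,t_0+n_j$, and put $\rho_t:=\rho_0$ for $t<0$. The sign $\xi_j$ of this phase is independent of the earlier signs and of $\rho_{t_0-w}$, jointly. Given these, the two possible values of $\ip{g^j-\rho_{t_0-w}}{\theta_j}$ differ by at least $2\alpha/3$. So, with probability at least $1/2$, this quantity has absolute value at least $\alpha/3$.

On that event, there are two possibilities. The first is that the swarm travels at least $\alpha/6$ between the steps $t_0-w$ and $t_0+n_j-w$. Otherwise, for $t_0<t\le t_0+n_j-w$, we have $|\ip{g^j-\rho_t}{\theta_j}|\ge\alpha/6$, and thus $\|g^j-\rho_t\|_1\ge\alpha k_j/6$. Since $\|u\|_1\le\sqrt{|\Omega|H(u)}+H(u)$ and $\alpha k_j\le1$, this gives $H(\rho_t-g^j)\ge c\alpha^2k_j^2$. By \textbf{(A1)}, the penalty of the phase is then at least $c\,\epsilon^{-1}n_j\alpha^2k_j^2\ge c\alpha$.

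Different phases use different moves and different penalty terms, so $\E J(\rho)\ge cN\alpha L$. Averaging the hypothesis over the signs gives $cN\alpha L\le CRN\alpha\sqrt L+1$. As $N\alpha\ge1$ and $L$ is large, $R\ge c\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds follow from Theorem~\ref{th:upper}(ii), since a causal policy is admissible for every window. In (i), we have $S\ge T^{1/4}$ for large $T$, and $\Lambda(T^{1/4})\ge\Lambda(T)/2$, so Theorem~\ref{th:lower} gives the lower bound. In (ii), take $\epsilon=w$, so that $S=n$. Theorem~\ref{th:lower} covers large $n$, and $R\ge1$ covers the remaining values.
\end{proof}

\section{Conclusions}

For density tracking with a $W_1$ movement cost and an $L^2$ or KL penalty, and for densities bounded above and away from zero, causality costs a factor of exact order $\sqrt{\log T/\log\log T}$. A multiscale controller attains this order from snapshots alone, for every penalty weight, while respecting upper and lower density bounds. For a fixed weight, forecasts of up to $T^{1/3}$ steps improve the worst-case ratio by at most a constant factor. The constants depend on the domain, and hence on its dimension, and on the density bounds. The analysis does not cover targets that vanish on part of the domain, speed limits, or control-affine agent dynamics. These cases, and a distributed version of the filter~\eqref{eq:filter}, remain open.

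\end{document}
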